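# CONCENTRATION ON HYPERSURFACES IN THE MANY-PLAYER LIMIT OF AN ELLIPTIC GENERALIZED NASH EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** A generalized Nash equilibrium problem (GNEP) for the Poisson equation, with constant control bounds and a shared lower bound on the state, is studied with $n$ copies of each of finitely many types of players. All players have Hölder continuous targets and act on the whole of a smooth domain of dimension at most three. Under a nondegeneracy condition, which holds for almost all control bounds, the limit of the variational equilibrium as $n\to\infty$ is identified. The states converge to an explicit function plus a measure carried by hypersurfaces on which players reach their bounds. Along these "walls" the state has height of order $n^{1/4}$. The state constraint removes the negative walls. However low the obstacle is placed, it also multiplies the mass of the positive walls by a factor greater than one. This factor tends to $1+1/\cosh\pi$ as the relative weight of the saturating players tends to zero.

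**Key words:** *generalized Nash equilibrium problem, PDE-constrained optimization, state constraints, many-player limit, interior layers*

**Mathematics Subject Classification:** *49J20, 49K20, 91A, 35B25*

## 1 Introduction

When many independent agents steer one distributed system, it is natural to ask which state results from their competition. A basic model is due to Hintermüller and Surowiec [8]. Its players control the right-hand side of a Poisson equation subject to box constraints, track individual targets, and share a pointwise lower bound on the state. In deriving a Newton method, those authors condense the optimality conditions of all players into two equations [8, (3.1)–(3.2)], in which the number of players appears only as the length of a sum. We ask what becomes of the equilibrium state as this sum grows long.

Subsequent work has treated existence and algorithms for a fixed number of players, see [9, 11] and, for hyperbolic equations, [4]. It is known that games with a common observation domain reduce to a single convex problem, see [9, Proposition 3.10] and [12, 16], and we use this reduction. In finite dimensions, bounded actions are known to turn an averaging game into a median-type rule [17, 13]. Interior layers are classical in singularly perturbed control [14], and a singular limit for a different fourth-order obstacle problem is computed in [15]. To the best of our knowledge, the many-player limit of the game in [8] has not been determined.

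We consider $n$ copies of each of $K$ types of players, all acting on the whole domain. We follow the equilibrium selected by the penalty method of [8], namely the variational equilibrium, in which all players have the same multiplier. Under the data assumptions of Section 2 and a nondegeneracy condition, we obtain the following picture.

The players do not average their targets $y_d^k$. At each point they form a Huber-type mean $m$ of the *potentials* $(-\Delta)^{-1}y_d^k$, in the sense of robust statistics [10]. Without the state constraint, the states converge to $-\Delta m$. The function $m$ has kinks where players saturate, so this limit is a measure, with a surface part of density $\sigma$. It can be singular even when all targets are constant.

One might expect the constraint $y\ge\psi$ simply to truncate this measure from below. It does not. We prove that the surface density of the limit is zero where $\sigma<0$, and is $\kappa\sigma$ with $\kappa>1$ where $\sigma>0$. The reason is that the state hits the obstacle on both flanks of a positive wall. The factor $\kappa$ comes from a one-dimensional problem that does not involve $\psi$. For almost all control bounds, positive walls occur if and only if some type is pushed strictly against its upper bound somewhere.

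The reduced problem is of fourth order, so no comparison principle is available. Our main tool is a pointwise stability estimate, proved with exponential weights in the manner of Agmon [1]. It requires no assumptions on the contact set or on the way in which walls intersect.

Section 2 introduces the game, the walls and their profile. Section 3 contains the stability estimate and the limit theorem. Section 4 gives an explicit example.

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $\mathcal H^{d-1}$ for Hausdorff measure, and $\mathcal H^{d-1}|_E$ for its restriction to $E$. Functions and measures on $\Omega$ are extended by zero, and $g_\varepsilon(x):=\varepsilon^{-d}g(x/\varepsilon)$ for a kernel $g$. The letter $C$ denotes constants independent of $n$. Standard facts from measure theory are taken from [2, 6].

## 2 A Replicated GNEP in Function Space

Our data assumptions are the following:

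- $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, is a bounded domain with $C^\infty$ boundary.
- There are $K$ types, not necessarily distinct, and $n$ players of each type.
- $a_k<0<b_k$ and $\alpha_k>0$ are constants, for $k=1,\dots,K$.
- The targets $y_d^k$ are Hölder continuous on $\overline\Omega$.
- $\psi\in C(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$.

Let $H:=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\overline\Omega)$. Given the other controls, a player $i$ of type $k=k(i)$ solves

$$
\begin{aligned}
&\min\ \tfrac12\|y-y_d^k\|_2^2+\tfrac{\alpha_k}{2}\|u_i\|_2^2\quad\text{over }(u_i,y)\in L^2(\Omega)\times H\\
&\text{s.t. }-\Delta y=\textstyle\sum_{j=1}^{nK}u_j,\qquad a_k\le u_i\le b_k,\qquad y\ge\psi .
\end{aligned}\tag{2.1}
$$

A source term $f\in L^2(\Omega)$, as in [8], can be removed by subtracting $(-\Delta)^{-1}f$ from the state, the targets and the obstacle. We set

$$
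q_k:=(-\Delta)^{-1}y_d^k\in C^2(\overline\Omega),\qquad \phi_k(s):=\max\big(a_k,\min(b_k,s/\alpha_k)\big),\qquad F(x,t):=\sum_{k=1}^K\phi_k(q_k(x)-t),
$$

and we fix $\hat y\in C_c^\infty(\Omega)$ with $\hat y>\psi$ on $\overline\Omega$. The first result is known in substance [8, 9].

**Proposition 2.1 (The Variational Equilibrium).** *For large $n$, the GNEP (2.1) has exactly one equilibrium with a common multiplier. Its state $y_n\in H$, together with some $w_n\in L^2(\Omega)$ and a finite measure $\lambda_n\ge0$, satisfies $u_i=\phi_{k(i)}(q_{k(i)}-w_n)$ and*

$$-\Delta y_n=nF(\cdot,w_n),\tag{2.2}$$

$$-\int w_n\Delta\varphi\,dx=\int y_n\varphi\,dx-\int\varphi\,d\lambda_n\quad\forall\varphi\in H,\tag{2.3}$$

$$y_n\ge\psi,\qquad \operatorname{supp}\lambda_n\subset\{y_n=\psi\}.\tag{2.4}$$

*It is the limit, as $\gamma\to\infty$, of the equilibria of the games in which the state constraint is replaced by the penalty $\frac\gamma2\|(\psi-y)_+\|_2^2$.*

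*Proof.* The strongly convex functional

$$P(u):=\tfrac12\|y(u)\|_2^2+\sum_i\Big(\tfrac{\alpha_{k(i)}}2\|u_i\|_2^2-\int q_{k(i)}u_i\,dx\Big)$$

differs from the objective of player $i$ by terms independent of $u_i$. The players' optimality conditions with a common multiplier are therefore those for minimizing $P$ under all the constraints, and they read as stated. For large $n$, the controls $u_i=-\Delta\hat y/(nK)$ form a Slater point. Hence the unique minimizer admits a multiplier, cf. [5]. The penalized equilibria minimize $P+\frac\gamma2\|(\psi-y)_+\|_2^2$ over the boxes, and the usual penalty argument gives their convergence. □

Equation (2.2) suggests that $F(\cdot,w_n)\to0$.

**Definition 2.2 (Nondegeneracy).** The game is *nondegenerate* if, for every $x\in\overline\Omega$, the function $F(x,\cdot)$ has a zero $m(x)$ such that $\alpha_ka_k<q_k(x)-m(x)<\alpha_kb_k$ for at least one $k$.

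**Remark 2.3.** A zero always exists. If no sum $\sum_ke_k$ with $e_k\in\{a_k,b_k\}$ vanishes, the game is therefore nondegenerate for all targets. This covers almost all bounds. It also covers an odd number of types with common symmetric bounds.

We assume nondegeneracy from now on. As $F(x,\cdot)$ is nonincreasing, $m(x)$ is its only zero, and $m$ is continuous. By compactness, there are $\eta,c_*,L>0$ such that, for all $x\in\overline\Omega$ and $t\in\mathbb R$,

$$c_*\min(|t-\tilde t|,1)\le|F(x,t)-F(x,\tilde t)|\le L|t-\tilde t|\qquad\text{whenever }|\tilde t-m(x)|\le\eta.\tag{2.5}$$

Near $\partial\Omega$ all types satisfy the strict inequalities of Definition 2.2. There, $m$ is a fixed weighted mean of the $q_k$, so it is $C^2$ and vanishes on $\partial\Omega$.

We next describe $m$ near a point $x_0\in\Omega$. Let $I$ be the set of types satisfying the strict inequalities at $x_0$. Let $T^-$ and $T^+$ be the sets of types for which $q_k(x_0)-m(x_0)$ equals $\alpha_ka_k$ and $\alpha_kb_k$, respectively, and put $T:=T^-\cup T^+$. For $k\notin I$ let $e_k:=\phi_k(q_k(x_0)-m(x_0))\in\{a_k,b_k\}$. Define

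$$
c:=\sum_{k\in I}\frac1{\alpha_k},\qquad m_0:=\frac1c\Big(\sum_{k\in I}\frac{q_k}{\alpha_k}+\sum_{k\notin I}e_k\Big),\qquad g_k:=q_k-\alpha_ke_k\quad(k\in T).
$$

The functions $m_0$ and $g_k$ agree with $m$ at $x_0$. Only finitely many such functions arise as $x_0$ varies. For $(x,t)$ near $(x_0,m(x_0))$,

$$F(x,t)=c\,(m_0(x)-t)+\sum_{k\in T^+}\frac{\min(0,g_k(x)-t)}{\alpha_k}+\sum_{k\in T^-}\frac{\max(0,g_k(x)-t)}{\alpha_k}.\tag{2.6}$$

We also define a bounded function $\bar y$, the weighted mean of the targets of the unsaturated types, by

$$\bar y(x_0):=-\Delta m_0(x_0)=\frac1c\sum_{k\in I}\frac{y_d^k(x_0)}{\alpha_k}.$$

**Definition 2.4 (Walls).** The *rank* of $x_0$ is the dimension of the span of the vectors $\nabla(g_k-m_0)(x_0)$, $k\in T$. The set of points of rank one is denoted by $\Sigma$. For $x_0\in\Sigma$, write $\nabla(g_k-m_0)(x_0)=\zeta_k\nu$ with $|\nu|=1$, and set

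$$F_0(s,t):=-ct+\sum_{k\in T^+}\frac{\min(0,\zeta_ks-t)}{\alpha_k}+\sum_{k\in T^-}\frac{\max(0,\zeta_ks-t)}{\alpha_k},\qquad \theta:=\frac1c\sum_{k\in T}\frac1{\alpha_k}.$$

Let $M(s)$ be the zero of $F_0(s,\cdot)$. It is positively homogeneous, so $-M''=\sigma\delta_0$ for a number $\sigma=\sigma(x_0)$. The *positive* and *negative walls* are $\Sigma^\pm:=\{x_0\in\Sigma:\pm\sigma(x_0)>0\}$.

The slopes of $F_0(s,\cdot)$ lie in $[-c(1+\theta),-c]$. If $T=\{k\}$, direct computation gives

$$\sigma=\pm\frac{|\zeta_k|}{1+\alpha_kc}\qquad\text{for }k\in T^\pm.\tag{2.7}$$

Let $\ell$ be the affine tangent function of $m_0$ at $x_0$. If $x_0\in\Sigma$, then (2.6) yields, for $(x,t)$ near $(x_0,0)$,

$$
\begin{aligned}
F(x,\ell(x)+t)&=F_0((x-x_0)\cdot\nu,t)+O(|x-x_0|^2),\\
m(x)&=\ell(x)+M((x-x_0)\cdot\nu)+O(|x-x_0|^2).
\end{aligned}\tag{2.8}
$$

**Lemma 2.5 (Structure of $-\Delta m$).** *The function $m$ is Lipschitz, and $\mu:=-\Delta m$ is the finite measure*

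$$\mu=\bar y\,dx+\mu_s,\qquad \mu_s=\sigma\,\mathcal H^{d-1}|_\Sigma .$$

*For all balls, $|\mu|(B_\varrho(x))\le C\varrho^{d-1}$. For $|\mu_s|$-a.e. $x_0$, the measures $\varrho^{1-d}|\mu_s|(x_0+\varrho\,\cdot)$ converge vaguely to $|\sigma(x_0)|\mathcal H^{d-1}|_{\nu^\perp}$ as $\varrho\to0$.*

*Proof.* The right-hand side of (2.6) equals

$$\max_{A\subset T^-}\ \min_{B\subset T^+}\Big\{c(m_0-t)+\sum_{k\in A\cup B}\frac{g_k-t}{\alpha_k}\Big\}.$$

Each expression in braces decreases strictly in $t$. Near $x_0$, therefore, $m-\ell$ is a maximum of minima of finitely many convex combinations of $m_0-\ell$ and the $g_k-\ell$.

Each such combination $g$ is the difference of the convex functions $g+C|x-x_0|^2$ and $C|x-x_0|^2$. Both are $O(|x-x_0|^2)$ if $x_0$ has rank zero. These properties survive maxima and minima, because

$$\max(f_1-h_1,f_2-h_2)=\max(f_1+h_2,f_2+h_1)-(h_1+h_2),$$

cf. [7]. So $m-\ell$ is locally a difference of Lipschitz convex functions. Testing their nonnegative Laplacians with cutoff functions gives the growth bound, first locally and then globally by compactness. It also gives $|\mu|(B_\varrho(x_0))=O(\varrho^d)$ at each point of rank zero.

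On the set of points that share the function $m_0$, we have $m=m_0$. By Alexandrov's theorem [6, Section 6.4], the absolutely continuous part of $D^2(m-m_0)$ vanishes a.e. on this set. Thus the absolutely continuous part of $\mu$ is $\bar y\,dx$.

The singular part $\mu_s$ has infinite Lebesgue density at $|\mu_s|$-a.e. point, so it does not charge the points of rank zero. The growth bound gives $|\mu_s|\ll\mathcal H^{d-1}$. Hence $\mu_s$ does not charge the points of rank at least two, which lie on finitely many submanifolds of codimension two. The set $\Sigma$ is covered by the finitely many hypersurfaces $\{g_k=m_0,\ \nabla(g_k-m_0)\ne0\}$. Consequently $\mu_s=\sigma'\mathcal H^{d-1}|_\Sigma$ for some integrable $\sigma'$.

At $\mathcal H^{d-1}$-a.e. $x_0\in\Sigma$, the rescalings of $\mu$ and $|\mu_s|$ converge to $\sigma'(x_0)\mathcal H^{d-1}|_{\nu^\perp}$ and $|\sigma'(x_0)|\mathcal H^{d-1}|_{\nu^\perp}$, respectively [2, Chapter 2]. By (2.8), the rescalings of $\mu$ also converge in distributions to $\sigma(x_0)\mathcal H^{d-1}|_{\nu^\perp}$. Hence $\sigma'=\sigma$. □

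The cross-section of a wall is described by a one-dimensional version of (2.2)–(2.4).

**Lemma 2.6 (The Wall Profile).** *Let $x_0\in\Sigma$. There is exactly one triple of compactly supported functions $Y\in W^{2,\infty}(\mathbb R)$, $V\in W^{1,\infty}(\mathbb R)$ and a finitely supported measure $\Lambda\ge0$ such that*

$$-Y''=F_0(s,M+V),\qquad -(M+V)''=Y-\Lambda,\qquad Y\ge0,\qquad Y\Lambda=0.\tag{2.9}$$

*If $\sigma\le0$, then $Y=0$. If $\sigma>0$, then $\{Y>0\}$ is an interval containing $0$, and*

$$\kappa(x_0):=\frac1\sigma\int_{\mathbb R}Y\,ds>1 .$$

*Moreover, $\kappa=1+1/\cosh\pi+O(\theta)$ as $\theta\to0$, with an absolute constant in the error term.*

*Proof.* Let $v(s,p)$ be the solution of $-F_0(s,M(s)+v)=p$. It vanishes at $p=0$ and increases in $p$, with slopes between $1/(c(1+\theta))$ and $1/c$. Therefore

$$E(Y):=\int_{\mathbb R}\Big(\tfrac12Y^2+\int_0^{Y''}v(s,p)\,dp\Big)ds-\sigma Y(0)$$

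is strongly convex and differentiable on $H^2(\mathbb R)$. System (2.9) is the optimality condition for minimizing $E$ over $Y\ge0$, which proves uniqueness. If $\sigma\le0$, the solution is $(0,0,-\sigma\delta_0)$.

Let $\sigma>0$, let $Y$ be the minimizer, and put $V:=v(s,Y'')\in L^2(\mathbb R)$. Then $\Lambda:=Y+V''-\sigma\delta_0$ is a nonnegative measure that vanishes on $\{Y>0\}$. Hence $V$ is locally Lipschitz, and $Y''$ is continuous and has the sign of $V$. Small bumps have negative energy, so $Y(0)>0$.

We claim that $Y$ has a positive zero. Otherwise $V''=-Y<0$ on $(0,\infty)$. A concave square integrable function on a half-line is nonpositive, so $V\le0$ there. Then $Y$ is concave on $(0,\infty)$, and the same argument gives $Y\le0$, a contradiction.

Let $s_+$ be the first positive zero. Since $Y'(s_+)=0$, we may replace $Y$ by zero beyond $s_+$, and this does not increase $E$. By uniqueness, $Y=0$ on $[s_+,\infty)$, and so $V=0$ there. The negative half-line is treated in the same way. Thus $\{Y>0\}=(s_-,s_+)$ and $\Lambda=\Lambda_-\delta_{s_-}+\Lambda_+\delta_{s_+}$, where $\Lambda_+=-V'(s_+-0)$.

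If $\Lambda_+$ were zero, concavity would give $V\le0$ on $(0,s_+)$, and then $Y\le0$ there. So $\Lambda_+>0$, and likewise $\Lambda_->0$. Integrating the second equation in (2.9), we obtain

$$\int Y\,ds=\sigma+\Lambda_-+\Lambda_+>\sigma .$$

For the last assertion, write $Y(s)=\sigma\beta\hat Y(\beta s)$ and $V(s)=\sigma\beta^{-1}\hat V(\beta s)$ with $\beta=(c/4)^{1/4}$, and drop the hats. Then $\kappa=\int Y$, and

$$Y''=c_1(s)V,\qquad Y+V''=\delta_0+\Lambda,$$

with a measurable coefficient $4\le c_1\le4(1+\theta)$. Thus $Y$ solves the variational inequality on $\{\varphi\in H^2(\mathbb R):\varphi\ge0\}$ for the form $\int(Y\varphi+c_1^{-1}Y''\varphi'')$ and the functional $\varphi(0)$.

Let $G(t):=\cosh t\sin t-\sinh t\cos t$. Then

$$G(0)=G'(0)=G''(0)=0,\qquad G'=2\sinh t\sin t,\qquad G'''=4\cosh t\cos t,\qquad G''''=-4G.$$

The function $Y_0(s):=G((\pi-|s|)_+)/(2\cosh\pi)$ is therefore nonnegative and $C^2$, and

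$$Y_0+\tfrac14Y_0''''=\delta_0+\frac{\delta_{-\pi}+\delta_\pi}{2\cosh\pi}.$$

So $Y_0$ is the solution for $c_1\equiv4$, and $\int Y_0=1+1/\cosh\pi$. Testing each variational inequality with the solution of the other gives $\|Y-Y_0\|_{H^2}\le C\theta$ for $\theta\le1$.

It remains to bound the support of $Y$. In the variable $t=s_+-s\in(0,s_+)$, the pair $(Y,V)/\Lambda_+$ solves $Y''=c_1V$, $V''=-Y$, with initial values $Y=Y'=V=0$ and $V'=1$. Gronwall's lemma gives $|Y/\Lambda_+-G(t)|\le C\theta$ for $t\le\min(s_+,3\pi/2)$. Since $G(3\pi/2)<0$, we have $s_+<3\pi/2$ for small $\theta$, and likewise $s_->-3\pi/2$. Hence $|\int Y-\int Y_0|\le C\theta$. □

## 3 The Limit

We put $\varepsilon:=n^{-1/4}$ and $\|g\|_{H,\varepsilon}:=\|g\|_2+\varepsilon^2\|\Delta g\|_2$.

**Lemma 3.1 (Scaled Embeddings).** *For all $g\in H$,*

$$\|g\|_\infty\le C\varepsilon^{-d/2}\|g\|_{H,\varepsilon},\qquad \int|g|\,d|\mu_s|\le C\varepsilon^{-1/2}\|g\|_{H,\varepsilon}.$$

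*Proof.* Let $\Gamma$ be the decaying fundamental solution of $1-\Delta$ in $\mathbb R^d$. Since $d\le3$, we have $\Gamma\in L^2$, and $\Gamma*\Gamma$ is bounded and decays exponentially. The maximum principle gives $|g|\le\Gamma_\varepsilon*|g-\varepsilon^2\Delta g|$. Both claims now follow from the Cauchy–Schwarz inequality. Indeed, $\|\Gamma_\varepsilon\|_{L^2}=C\varepsilon^{-d/2}$ and, by the growth bound in Lemma 2.5,

$$\|\Gamma_\varepsilon*|\mu_s|\|_{L^2}^2=\int(\Gamma*\Gamma)_\varepsilon*|\mu_s|\ d|\mu_s|\le C\varepsilon^{-1}.\qquad\square$$

We shall compare the equilibrium with approximate solutions. A *comparison triple* $(\tilde y,\tilde w,\tilde\lambda)$ consists of:

- a function $\tilde y\in H\cap W^{2,\infty}(\Omega)$ with $\tilde y\ge\psi$;
- a Lipschitz function $\tilde w$ with $|\tilde w-m|\le\eta$ and $\tilde w=m$ near $\partial\Omega$, whose Laplacian is a finite measure;
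- a finite measure $\tilde\lambda\ge0$ on $\Omega$.

Its residuals are the function $r$ and the measure $\tau$ given by

$$r:=-\Delta\tilde y-nF(\cdot,\tilde w),\qquad \tau:=\tilde y\,dx-\tilde\lambda+\Delta\tilde w .$$

Write $z:=y_n-\tilde y$, $v:=w_n-\tilde w$ and $D:=n(F(\cdot,\tilde w)-F(\cdot,w_n))\,v$. By (2.2),

$$-\Delta z=n(F(\cdot,w_n)-F(\cdot,\tilde w))-r.$$

Together with (2.5) and $n=\varepsilon^{-4}$, this gives

$$D\ge c_*n\min(v^2,|v|),\qquad \varepsilon^4|\Delta z|^2\le2LD+2\varepsilon^4r^2.\tag{3.1}$$

Distinguishing the cases $|v|\le1$ and $|v|>1$, we also find that

$$|v|\,g\le\tfrac12D+\frac{\varepsilon^4g^2}{2c_*}\qquad\text{whenever }0\le g\le\tfrac12c_*n.\tag{3.2}$$

For a smooth weight $\omega>0$, equation (2.3) with $\varphi=\omega z$ gives

$$-\int v\,\Delta(\omega z)\,dx=\int\omega z^2dx+\int\omega z\,d\tau-\int\omega z\,d\lambda_n+\int\omega z\,d\tilde\lambda .$$

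By (2.4), $z\le0$ on $\operatorname{supp}\lambda_n$, and $z\ge\psi-\tilde y$ everywhere. Expanding the left-hand side, we arrive at

$$\int\omega(z^2+D)\,dx\le\int|v|\big(\omega|r|+2|\nabla\omega||\nabla z|+|\Delta\omega||z|\big)dx-\int\omega z\,d\tau+\int\omega(\tilde y-\psi)\,d\tilde\lambda.\tag{3.3}$$

**Lemma 3.2 (Global Bounds).** *We have $w_n\to m$ in $L^1(\Omega)$, $\|y_n\|_\infty\le C\varepsilon^{-2}$ and $\|\nabla y_n\|_\infty\le C\varepsilon^{-3}$. If $\mathcal H^{d-1}(\Sigma^+)=0$, then $\|y_n\|_2\le C$.*

*Proof.* Take $\omega=1$ and the triple $(\hat y,m,0)$, for which $r=-\Delta\hat y$ and $\tau=(\hat y-\bar y)\,dx-\mu_s$. For large $n$, (3.2) and (3.3) yield

$$\tfrac12\|z\|_2^2+\tfrac12\int D\,dx\le C+\int z\,d\mu_s .$$

If $\mu_s\le0$, the last integral is at most $\int(\hat y-\psi)\,d|\mu_s|$, which proves the last assertion.

In general, (3.1) and Lemma 3.1 give $\|z\|_{H,\varepsilon}^2+\int D\le C\varepsilon^{-1}$. Thus $\int\min(v^2,|v|)\le C\varepsilon^3$, and $v\to0$ in $L^1(\Omega)$. Moreover, $\|z\|_\infty\le C\varepsilon^{-(d+1)/2}\le C\varepsilon^{-2}$.

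Finally, $\|\Delta y_n\|_\infty\le C\varepsilon^{-4}$ since $F$ is bounded. The gradient bound follows from the inequality $\|\nabla g\|_\infty^2\le C\|g\|_\infty\|\Delta g\|_\infty$, valid for functions vanishing on the boundary of a smooth bounded domain [3, Lemma A.2]. □

These crude bounds allow us to localize, even though $F$ is not strongly monotone far from $m$.

**Proposition 3.3 (Pointwise Stability).** *There are constants $R\ge1$ and $C$ with the following property. Let $\rho(\xi):=\exp(-\sqrt{1+|\xi/R|^2})$. For all large $n$ and every comparison triple with*

$$|\tilde y|\le\varepsilon^{-2},\qquad|\nabla\tilde y|\le\varepsilon^{-3},\qquad|r|\le\tfrac14c_*n,\tag{3.4}$$

*we have, at every point of $\Omega$,*

$$|y_n-\tilde y|^2\le C\Big[\varepsilon^4\,\rho_\varepsilon*r^2+\big(\rho_\varepsilon*|\tau|\big)^2+\rho_\varepsilon*\big((\tilde y-\psi)\tilde\lambda\big)\Big].\tag{3.5}$$

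*Proof.* Fix $x_1\in\Omega$ and let $\omega(x):=\rho((x-x_1)/\varepsilon)^2$. The constants in this proof do not depend on $R\ge1$. We have $|\nabla\omega|\le C\omega/(R\varepsilon)$ and $|\Delta\omega|\le C\omega/(R\varepsilon)^2$, and similarly for $\omega^{1/2}$. The first integrand on the right of (3.3) is therefore at most $\omega|v|g$, where

$$g:=|r|+CR^{-1}\big(\varepsilon^{-1}|\nabla z|+\varepsilon^{-2}|z|\big).$$

By Lemma 3.2 and (3.4), $g\le(c_*/4+C/R)\,n$. Hence (3.2) applies once $R$ is large.

Set

$$Q:=\int\omega\big(z^2+\varepsilon^2|\nabla z|^2+\varepsilon^4|\Delta z|^2\big)dx.$$

The identity $\int\omega|\nabla z|^2=-\int\omega z\Delta z+\frac12\int z^2\Delta\omega$ and (3.1) give $Q\le C\int\omega(z^2+D+\varepsilon^4r^2)$. It follows from (3.2) and (3.3) that

$$Q\le CR^{-2}Q+C\Big[\varepsilon^4\int\omega r^2dx+\int\omega|z|\,d|\tau|+\int\omega(\tilde y-\psi)\,d\tilde\lambda\Big].$$

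We fix $R$ so large that the first term on the right can be absorbed.

By Lemma 3.1, $\|\omega^{1/2}z\|_\infty\le C\varepsilon^{-d/2}Q^{1/2}$, and so

$$\int\omega|z|\,d|\tau|\le C\varepsilon^{d/2}Q^{1/2}\,(\rho_\varepsilon*|\tau|)(x_1).$$

Young's inequality and $\rho^2\le\rho$ now bound $\varepsilon^{-d}Q$ by the right-hand side of (3.5) at $x_1$. Since $|z(x_1)|^2\le C\varepsilon^{-d}Q$, the proof is complete. □

We come to the main result. The profile of Lemma 2.6 at $x\in\Sigma$ is denoted by $Y_x$.

**Theorem 3.4 (The Many-Player Limit).** *Let the data assumptions hold and let the game be nondegenerate. As $n\to\infty$, the variational equilibria have the following properties.*

*(i) The control of each player of type $k$ converges to $\phi_k(q_k-m)$ in $L^p(\Omega)$ for all $p<\infty$.*

*(ii) We have $\|y_n\|_\infty\le Cn^{1/4}$, and $y_n\to\max(\psi,\bar y)$ a.e. in $\Omega$. For every $x_0\in\Sigma$, locally uniformly in $\xi\in\mathbb R^d$,*

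$$n^{-1/4}\,y_n(x_0+n^{-1/4}\xi)=Y_{x_0}(\xi\cdot\nu)+O(n^{-1/8}).\tag{3.6}$$

*(iii) Weakly\* in $C(\overline\Omega)^*$,*

$$y_n\,dx\ \rightharpoonup\ \max(\psi,\bar y)\,dx+\kappa\sigma\,\mathcal H^{d-1}|_{\Sigma^+},\tag{3.7}$$

*where $\kappa>1$ is given by Lemma 2.6. Vaguely in $\Omega$,*

$$\lambda_n\ \rightharpoonup\ (\psi-\bar y)_+\,dx+(\kappa-1)\sigma\,\mathcal H^{d-1}|_{\Sigma^+}+|\sigma|\,\mathcal H^{d-1}|_{\Sigma^-}.\tag{3.8}$$

*(iv)* $\displaystyle n^{-1/4}\|y_n\|_2^2\to\int_{\Sigma^+}\|Y_x\|^2_{L^2(\mathbb R)}\,d\mathcal H^{d-1}(x)<\infty.$

*Proof.* Assertion (i) follows from Lemma 3.2, since $\phi_k$ is bounded and Lipschitz. For the rest, we apply Proposition 3.3 to three kinds of triples. Put $y_*:=\max(\psi,\bar y)$ and $h_n:=\rho_\varepsilon*|\mu_s|$.

*Step 1: Domination.* The triple $(\hat y,m,0)$ gives

$$|y_n|\le C(1+h_n).\tag{3.9}$$

By Lemma 2.5, $h_n\le C/\varepsilon$ and $\int h_n\le C$. Hence $\|y_n\|_\infty\le Cn^{1/4}$ and $\|y_n\|_1\le C$. As $\mu_s$ is singular, $h_n\to0$ a.e.

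*Step 2: The bulk.* Let $x_1\in\Omega$ be a Lebesgue point of $\bar y$ with $h_n(x_1)\to0$, and let $\delta>0$. Modifying $\hat y$ near $x_1$, we find $\tilde y\in C_c^\infty(\Omega)$ with $\tilde y\ge\psi$ and $\tilde y(x_1)=y_*(x_1)+\delta$. Take $\tilde w=m$ and $\tilde\lambda=\lambda_1dx$, with the constant $\lambda_1:=y_*(x_1)-\bar y(x_1)\ge0$.

Then $r=-\Delta\tilde y$ is bounded, and $\tau=(\tilde y-\lambda_1-\bar y)\,dx-\mu_s$. At $x_1$ we have $\tilde y-\lambda_1-\bar y=\delta$. We also have $(\tilde y-\psi)\lambda_1=\delta\lambda_1$ there, because $\lambda_1>0$ implies $y_*(x_1)=\psi(x_1)$. Thus (3.5) yields

$$\limsup_{n\to\infty}|y_n(x_1)-y_*(x_1)-\delta|^2\le C(\delta^2+\lambda_1\delta).$$

Letting $\delta\to0$, we obtain $y_n\to y_*$ a.e.

*Step 3: The walls.* Let $x_0\in\Sigma$, let $(Y,V,\Lambda)$ be as in Lemma 2.6, and put $W:=M+V$ and $s:=(x-x_0)\cdot\nu/\varepsilon$. Choose a small $\varrho>0$, independent of $n$, and a cutoff $\chi\in C_c^\infty(B_{2\varrho}(x_0))$ with $0\le\chi\le1$ and $\chi=1$ on $B_\varrho(x_0)$. Define

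$$
\tilde y:=\hat y+\varepsilon^{-1}\chi Y(s),\qquad
\tilde w:=m+\chi\,\big(\ell+\varepsilon W(s)-m\big),\qquad
\tilde\lambda:=\chi\sum_{t\in\operatorname{supp}\Lambda}\Lambda(\{t\})\,\mathcal H^{d-1}|_{\{s=t\}} .
$$

By (2.8), $|\tilde w-m|\le C(\varrho^2+\varepsilon)$. Hence $|r|\le C\varepsilon^{-3}+Cn(\varrho^2+\varepsilon)$. For small $\varrho$ and large $n$, this is therefore a comparison triple satisfying (3.4).

On $B_\varrho(x_0)$, the second equation in (2.9) gives $\tau=\hat y\,dx$. The first equation, (2.8) and the homogeneity of $F_0$ give

$$r=-\Delta\hat y+\varepsilon^{-3}F_0(s,W)-\varepsilon^{-4}F(x,\ell+\varepsilon W)=O\big(1+\varepsilon^{-4}|x-x_0|^2\big).$$

Thus $\varepsilon^4r^2\le C(1+|x-x_0|^4/\varepsilon^4)$ on this ball. Since $Y\Lambda=0$, we have $(\tilde y-\psi)\tilde\lambda=(\hat y-\psi)\tilde\lambda$, and the convolution of this measure with $\rho_\varepsilon$ is $O(1/\varepsilon)$.

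Now evaluate (3.5) at $x_0+\varepsilon\xi$ with $\xi$ bounded. Outside $B_\varrho(x_0)$ the kernel is exponentially small in $1/\varepsilon$, whereas $r$ and the mass of $\tau$ are bounded by powers of $1/\varepsilon$. We obtain $|y_n-\tilde y|^2(x_0+\varepsilon\xi)=O(1/\varepsilon)$, which proves (3.6).

*Step 4: Passage to the limit.* Let $\vartheta_n:=y_n/(1+h_n)$, so that $y_n=\vartheta_n+\vartheta_nh_n$. By (3.9), $|\vartheta_n|\le C$. By Steps 1 and 2, $\vartheta_n\to y_*$ a.e., and hence in $L^1(\Omega)$. For $\varphi\in C(\overline\Omega)$, Fubini's theorem gives

$$\int\varphi\,\vartheta_nh_n\,dx=\int\Big(\int_{\mathbb R^d}\rho(\xi)\,(\varphi\vartheta_n)(x_0+\varepsilon\xi)\,d\xi\Big)\,d|\mu_s|(x_0).\tag{3.10}$$

Define the marginal $\bar\rho(s):=\int_{\nu^\perp}\rho(s\nu+\xi')\,d\mathcal H^{d-1}(\xi')>0$. For $|\mu_s|$-a.e. $x_0$ and all $\xi$, Lemma 2.5 shows that

$$\varepsilon h_n(x_0+\varepsilon\xi)\to|\sigma(x_0)|\,\bar\rho(\xi\cdot\nu).$$

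Here the growth bound controls the tails of $\rho$. Combining this with (3.6), we find

$$\vartheta_n(x_0+\varepsilon\xi)\to\frac{Y_{x_0}(\xi\cdot\nu)}{|\sigma(x_0)|\,\bar\rho(\xi\cdot\nu)}.$$

By dominated convergence, the inner integral in (3.10) stays bounded and tends to $\varphi(x_0)|\sigma(x_0)|^{-1}\int Y_{x_0}ds$. A second application of dominated convergence proves (3.7).

For (iv), write $\varepsilon y_n^2=\varepsilon y_n\vartheta_n+(\varepsilon y_n)\vartheta_nh_n$. The integral of the first term tends to zero by Step 1. The second is treated as in (3.10), with the uniformly bounded function $\varepsilon y_n$ in place of $\varphi$.

Finally, $\lambda_n=y_n+\Delta w_n$ converges in distributions to the limit in (3.7) minus $\mu$. This is the right-hand side of (3.8). Since $\lambda_n\ge0$, the convergence is vague. □

**Remark 3.5.** If the state constraint is dropped, then $\lambda_n=0$, and the proof of Lemma 3.2 still gives $w_n\to m$ in $L^1(\Omega)$. Hence $y_n=-\Delta w_n\to\bar y\,dx+\sigma\mathcal H^{d-1}|_\Sigma$ in distributions. In contrast, the singular part of (3.7) is $\kappa\sigma\mathcal H^{d-1}|_{\Sigma^+}$ for every admissible $\psi$. So whenever $\mu_s\ne0$, removing the obstacle and letting $n\to\infty$ do not commute. Note also that complementarity is lost in the limit: by (3.8), the limiting multiplier charges the positive walls.

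The next result shows that positive walls are the rule once upper control bounds bind.

**Corollary 3.6 (A Generic Dichotomy).** *Fix $\Omega$, $\psi$, the targets and the $\alpha_k$ as in the data assumptions. For Lebesgue-almost all bounds $(a_k,b_k)_{k=1}^K$, the game is nondegenerate and the following holds.*

*(a) If $q_k(x)-m(x)>\alpha_kb_k$ for some $k$ and $x$, then $\mathcal H^{d-1}(\Sigma^+)>0$. In this case $n^{-1/4}\|y_n\|_2^2$ has a positive limit, $\|y_n\|_\infty$ is of exact order $n^{1/4}$, and the state constraint is active for all large $n$.*

*(b) Otherwise, $y_n\rightharpoonup\max(\psi,\bar y)$ weakly in $L^2(\Omega)$.*

*Proof.* Nondegeneracy follows from Remark 2.3. Fix a nonempty set $I$ and, for each $j\notin I$, a choice of $e_j$ as either $a_j$ or $b_j$. There are finitely many such patterns. The equation $g_k=m_0$ reads $\hat q_k=t_k$, where

$$\hat q_k:=q_k-\frac1c\sum_{j\in I}\frac{q_j}{\alpha_j},\qquad t_k:=\alpha_ke_k+\frac1c\sum_{j\notin I}e_j .$$

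The functions $\hat q_k$ do not depend on the bounds. The linear map $(e_j)_{j\notin I}\mapsto(t_j)_{j\notin I}$ is positive definite, hence invertible.

By the coarea formula, $\{\hat q_k=t_k,\ \nabla\hat q_k=0\}$ is $\mathcal H^{d-1}$-null for a.e. $t_k$. For such $t_k$, the level set $\{\hat q_k=t_k\}$ has $\sigma$-finite measure. So all but countably many level sets of any other $\hat q_l$ meet it in a null set. Consequently, for almost all bounds, $\mathcal H^{d-1}$-a.e. point with $T\ne\emptyset$ has $T=\{k\}$ and $\nabla(g_k-m_0)\neq0$. At such a point, (2.7) applies.

Let $O_k:=\{q_k-m>\alpha_kb_k\}$, an open set with closure in $\Omega$. If $O_k\ne\emptyset$, its boundary has positive $\mathcal H^{d-1}$-measure, and $k\in T^+$ on that boundary. By (2.7), $\mathcal H^{d-1}(\Sigma^+)>0$. The remaining claims in (a) follow from Theorem 3.4, since (3.8) forces $\lambda_n\neq0$ for large $n$.

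Conversely, at a point of rank one with $T=T^+=\{k\}$, we have $M(s)=0$ for $\zeta_ks>0$. By (2.8), $g_k-m$ then takes positive values nearby, so $O_k\ne\emptyset$. If all $O_k$ are empty, $\Sigma^+$ is therefore null. Then $y_n$ is bounded in $L^2(\Omega)$ by Lemma 3.2, and (b) follows from (3.7). □

## 4 An Example

**Example 4.1.** Let $\Omega$ be the unit ball, let $\psi$ be any negative constant, and let $K=j+1$ with $j\ge1$ and all $\alpha_k=1$. Type 1 has bounds $[-j,j]$ and the constant target $4d(j+1)$. The other $j$ types have bounds $[-2,2]$ and target $0$.

Here $q_1=2(j+1)(1-|x|^2)$, the other $q_k$ vanish, and

$$m(x)=\min\big(2(1-|x|^2),\,1\big).$$

Types $2,\dots,K$ never saturate, so the game is nondegenerate. Type 1 reaches its upper bound on the sphere $\Sigma=\{|x|^2=1/2\}$. On this sphere $c=j$, $\theta=1/j$ and, by (2.7), $\sigma=2\sqrt2$. Theorem 3.4 gives

$$y_n\,dx\ \rightharpoonup\ 4d\,\chi_{\{|x|^2>1/2\}}\,dx+2\sqrt2\,\kappa_j\,\mathcal H^{d-1}|_\Sigma ,$$

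where

$$\kappa_j>1,\qquad \kappa_j=1+\frac1{\cosh\pi}+O(1/j),\qquad \frac1{\cosh\pi}\approx0.0863 .$$

All targets are constant and lie strictly above the obstacle. Nevertheless, the state forms a spherical wall of height of order $n^{1/4}$, and it touches the obstacle for all large $n$. For large $j$, the presence of the obstacle adds about $8.6\%$ to the mass of the wall, however far below the targets it is placed.

Our results concern the variational equilibrium only. Equilibria with player-dependent multipliers, degenerate games, and the proper control subdomains permitted in [8] are not covered.

## References

[1] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton, 1982.

[2] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, Oxford, 2000.

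[3] F. Bethuel, H. Brezis and F. Hélein, Asymptotics for the minimization of a Ginzburg–Landau functional, *Calc. Var. Partial Differential Equations* 1 (1993) 123–148.

[4] M. Bongarti and M. Hintermüller, State constrained convex Nash equilibrium problems coupled with linear hyperbolic PDEs, arXiv:2607.13299, 2026.

[5] E. Casas, Control of an elliptic problem with pointwise state constraints, *SIAM J. Control Optim.* 24 (1986) 1309–1318.

[6] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] P. Hartman, On functions representable as a difference of convex functions, *Pacific J. Math.* 9 (1959) 707–713.

[8] M. Hintermüller and T. Surowiec, A PDE-constrained generalized Nash equilibrium problem with pointwise control and state constraints, *Pac. J. Optim.* 9 (2013) 251–273.

[9] M. Hintermüller, T. Surowiec and A. Kämmler, Generalized Nash equilibrium problems in Banach spaces: theory, Nikaido–Isoda-based path-following methods, and applications, *SIAM J. Optim.* 25 (2015) 1826–1856.

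[10] P.J. Huber, Robust estimation of a location parameter, *Ann. Math. Statist.* 35 (1964) 73–101.

[11] C. Kanzow, V. Karl, D. Steck and D. Wachsmuth, The multiplier-penalty method for generalized Nash equilibrium problems in Banach spaces, *SIAM J. Optim.* 29 (2019) 767–793.

[12] V. Karl and F. Pörner, On non-reducible multi-player control problems and their numerical computation, arXiv:1805.03009, 2018.

[13] J.J. Li, Y. Wu, Y. Zhu, J.-Y. Cai and X. Zhu, Pure Nash equilibria under the affine mechanism: a potential game of exaggeration, arXiv:2606.29010, 2026.

[14] J.-L. Lions, *Perturbations Singulières dans les Problèmes aux Limites et en Contrôle Optimal*, Lecture Notes in Mathematics, Vol. 323, Springer, Berlin, 1973.

[15] T. Miura, Singular perturbation by bending for an adhesive obstacle problem, arXiv:1502.04212, 2015.

[16] A.M. Ramos, Nash equilibria strategies and equivalent single-objective optimization problems. The case of linear partial differential equations, arXiv:1908.11858, 2019.

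[17] R. Renault and A. Trannoy, Protecting minorities through the average voting rule, *J. Public Econ. Theory* 7 (2005) 169–199.
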